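\documentclass[leqno,12pt]{article}
\usepackage[scale=0.8]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1.}\enspace}
\newenvironment{statement}[1]
  {\par\medskip\noindent{\bf #1.}\enspace\slshape}{\par\medskip}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\centerline{\large\bf A SHORT PROOF OF THE DERIDE--JOFR\'E--ROCKAFELLAR}
\smallskip
\centerline{\large\bf THEOREM ON EQUILIBRIUM THROUGH BILATERAL TRADES}
\bigskip\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract}
Deride, Jofr\'e and Rockafellar have studied a market in which pairs of agents
exchange one good at a time for money, each demanding a premium beyond a
personal price threshold. For smooth concave utilities satisfying standard
monotonicity, curvature and closedness conditions, and with every good
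essential to every agent, they showed that trading at fixed premiums stops
after finitely many steps. They showed too that holdings and thresholds
converge to an equilibrium when trading is repeatedly reopened with premiums
tending to zero.

A shorter proof of that theorem is given here. One elementary inequality yields
the finite stopping, the equilibrium property and the uniqueness of the cluster
point, with no estimate of the gains from trade. A small addition to the
argument shows that, under the same utility assumptions, the same trading rules
converge to an equilibrium even when money is the only essential good.

\bigskip

\section{Introduction}

Suppose agents meet two at a time, and one sells a good to the other for money
whenever both would gain enough by it. Will their valuations come into
agreement? Will their holdings settle down, or could they keep moving among
several allocations forever?

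These questions have a long history. Uzawa \cite{Uzawa} in 1962 used the rise
of the agents' utilities to study the stability of Edgeworth's barter process.
Feldman \cite{Feldman} in 1973 let successive pairs of agents exhaust their
opportunities for exchange, and found the cluster points to be Pareto optimal
in the presence of a money-like good. Eckalbar \cite{Eckalbar} in 1986
considered trades of a single good against money in continuous time, and
Fl{\aa}m \cite{Flaam} in 2016 treated discrete bilateral exchanges with side
payments. Recently Huang, Wang and Wang \cite{Huang} have proved convergence
in a different setting, where two agents take turns trading two assets with an
automated market maker.

Our subject is the 2023 theorem of Deride, Jofr\'e and Rockafellar
\cite[Theorem 3]{DJR}, restated below as Theorem 1. It applies to smooth
concave utilities with curved indifference surfaces that stay clear of the
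boundary of the orthant, and it gives convergence of the whole sequence of
holdings in whatever order the trades are made. The only proof we know of is
the original one, which has three components. Equilibrium is characterized by a
calculation with normal cones. Finite stopping comes from a quadratic lower
bound on the gain from a trade, obtained through uniform bounds on transaction
prices, marginal utilities and hessians. Two different cluster points are ruled
out by averaging them and appealing to the first welfare theorem.

We replace all three by a single fact: at an agent's own threshold prices, any
other bundle that is at least as good as the current one costs strictly more.
Since utilities never fall, this applies to any two cluster points of the
agent's holdings. Used on the holdings just before and just after a trade, it
shows that the steps tend to zero, whereas each trade must move some threshold
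by a full premium. Summed over the agents, it shows that there is only one
cluster point. Because no quantitative gain is needed, the argument also adapts
to agents who can sell out of goods other than money. That case belongs to the
general model of \cite{DJR} but is not covered by the convergence theorem there.

The tools are classical. The fact just quoted is the familiar property of strict
pseudoconcavity. Deducing that steps tend to zero from monotone values and
strict convexity of level sets is a standard device for descent methods; see
Ortega and Rheinboldt \cite[Section 14.1]{OR} and Grippo and Sciandrone
\cite{GS}. The summation over agents is the one in the usual proof of the first
welfare theorem \cite{Debreu}. From \cite{DJR} we keep the compact sets that
confine the holdings, the comparison of thresholds when trading stops, and the
observation that all cluster points have the same utilities. Our contribution is
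the way these are combined, together with the treatment of sellers who sell out.
No result of the works cited is assumed in the proofs.

Section 2 states the utility assumptions and proves the inequality. Section 3
describes a trade and records two of its properties. Section 4 proves the
theorem. Section 5, which is not needed for that, takes up zero holdings and
weaker assumptions.

\section{Utility and the prices it determines}

The model is that of \cite{DJR}. There are agents $i=1,\ldots,m$ and goods
$j=0,1,\ldots,n$, good 0 being money. Agent $i$ has a set $J_i$ of
{\it essential\/} goods, always including money, and may hold any bundle in
$$
   X_i=\{\,z\in\R^{n+1}_+ \mid z_j>0 \mbox{ for all } j\in J_i\,\}.
$$
Initial holdings $x_i^0\in X_i$ are given, with total $s=\sum_i x_i^0$. An
{\it allocation\/} is an array $x=(x_1,\ldots,x_m)$ with $x_i\in X_i$ and
$\sum_i x_i=s$.

\begin{statement}{Utility assumptions}
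Each utility function $u_i$ is concave and of class ${\cal C}^2$ on $X_i$. At
every $y\in X_i$, all components of $\nabla u_i(y)$ are positive, and
$d\cdot\nabla^2u_i(y)d<0$ for every $d\neq0$ with $\nabla u_i(y)\cdot d=0$. The
upper level sets $\{z\in X_i\mid u_i(z)\geq u_i(y)\}$ are closed in $\R^{n+1}$.
\end{statement}

Dividing marginal utilities by the marginal utility of money gives the agent's
{\it price thresholds},
\begin{equation}
   p_i(y)=\big(1,p_{i1}(y),\ldots,p_{in}(y)\big)
         =\nabla u_i(y)\Big/\frac{\partial u_i}{\partial y_0}(y),
\end{equation}
which are positive and continuous on $X_i$. An allocation $\bar x$ and a
positive vector $\bar p=(1,\bar p_1,\ldots,\bar p_n)$ form an {\it equilibrium
of prices and holdings\/} if every $\bar x_i$ maximizes $u_i(z)$ over the
$z\in X_i$ with $\bar p\cdot z\leq\bar p\cdot\bar x_i$.

\begin{statement}{Lemma {\rm (the cost of doing at least as well)}}
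If $y$ and $z$ are distinct points of $X_i$ with $u_i(z)\geq u_i(y)$, then
$p_i(y)\cdot(z-y)>0$.
\end{statement}

\head{Proof}
Let $\theta(\tau)=u_i(y+\tau(z-y))$. Concavity gives $\theta\geq\theta(0)$ on
$[0,1]$, so $\theta'(0)=\nabla u_i(y)\cdot(z-y)\geq0$. If $\theta'(0)$ were 0,
the hessian assumption would give $\theta''(0)<0$, and hence
$\theta(\tau)<\theta(0)$ for small $\tau>0$. Thus $\theta'(0)>0$. \eop

\section{Trading between a seller and a buyer}

Let premiums $\delta_{ij}>0$ be given for all agents $i$ and goods $j\neq0$, and
write $e_j$ for the unit vector of good $j$.

\begin{statement}{Trading rule}
At an allocation $x$, a sale of good $j\neq0$ by agent $a$ to agent $b$ at price
$\pi$ is available if
\begin{equation}\label{available}
   x_{aj}>0,\qquad
   p_{aj}(x_a)+\delta_{aj}\;\leq\;\pi\;\leq\;p_{bj}(x_b)-\delta_{bj}.
\end{equation}
The parties move in the directions $d_a=\pi e_0-e_j$ and $d_b=-d_a$. The
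quantity $\xi_i$ desired by party $i$ is the one that maximizes
$\theta_i(\tau)=u_i(x_i+\tau d_i)$ subject to $\tau\geq0$ and
$x_i+\tau d_i\in X_i$. The smaller desired quantity is traded:
\begin{equation}
   x_i'=x_i+\xi d_i \quad\mbox{for } i=a,b,\qquad \xi=\min\{\xi_a,\xi_b\}.
\end{equation}
All other agents keep $x_i'=x_i$.
\end{statement}

The maximizer $\xi_i$ exists because upper level sets are closed and $d_i$ has a
negative component. It is unique, since at one of two maximizers the lemma would
give a positive derivative toward the other. It is positive, since small $\tau>0$
are feasible and $\theta_i'(0)>0$ by \eqref{available}. We need two consequences
of the rule.

\head{Nobody trades too much}
The concave function $\theta_i$ is nondecreasing on $[0,\xi_i]$. Hence no
utility falls in a trade, and $\theta_i'(\xi)=\nabla u_i(x_i')\cdot d_i\geq0$
for both parties. Since $x_i-x_i'$ is $-\xi d_i$ for them and 0 for the others,
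\begin{equation}\label{noexcess}
   p_i(x_i')\cdot(x_i-x_i')\leq0 \quad\mbox{for every agent } i.
\end{equation}

\head{Some threshold moves}
The buyer always has money left after the trade, because $x_b'\in X_b$. If the
seller has some of good $j$ left, quantities slightly above $\xi$ are therefore
feasible for both. The party with $\xi_i=\xi$ then has $\theta_i'(\xi)=0$, which
says that $p_{ij}(x_i')=\pi$. So by \eqref{available},
\begin{equation}\label{jump}
   x_{aj}'>0 \quad\Longrightarrow\quad
   |p_{ij}(x_i')-p_{ij}(x_i)|\geq\delta_{ij}
   \;\mbox{ for } i=a \mbox{ or } i=b.
\end{equation}

\section{Arriving at equilibrium}

Trading starts from $x^0$ and proceeds in {\it rounds\/} $r=1,2,\ldots$, with
premiums $\delta_{ij}^r>0$ that tend to 0 as $r\to\infty$. Within a round,
available trades are carried out one after another, with arbitrary choices of
the parties, the good and the price in \eqref{available}. The round closes when
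no trade is available, and the next one starts from the allocation reached.

\begin{statement}{Theorem 1 {\rm (convergence with all goods essential;
Deride, Jofr\'e and Rockafellar)}}
Let the utility assumptions hold with $X_i=\R^{n+1}_{++}$ for all $i$. Then
every round closes after finitely many trades. The holdings converge to an
allocation $\bar x$, and the thresholds of all agents converge to a common
vector $\bar p=p_i(\bar x_i)$. Together, $\bar p$ and $\bar x$ form an
equilibrium of prices and holdings.
\end{statement}

\head{Proof}
List the successive allocations as $x^0,x^1,\ldots$, counting the close of a
round as a step in which nothing moves, so that the list is infinite in any
case. Since $u_i(x_i^k)$ is nondecreasing in $k$, the holdings $x_i^k$ stay in
the compact set $\{z\in X_i\mid z\leq s,\ u_i(z)\geq u_i(x_i^0)\}$, and all
their cluster points have the same utility. By the lemma,
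\begin{equation}\label{key}
   p_i(y)\cdot(z-y)>0
   \quad\mbox{for any two distinct cluster points $y,z$ of } (x_i^k).
\end{equation}

If $(z,y)$ is a cluster point of the pairs $(x_i^k,x_i^{k+1})$, then
$p_i(y)\cdot(z-y)\leq0$ by \eqref{noexcess}, so $z=y$ by \eqref{key}. By
compactness and the continuity of $p_i$, it follows that
\begin{equation}\label{steps}
   x_i^{k+1}-x_i^k\to0,\qquad p_i(x_i^{k+1})-p_i(x_i^k)\to0.
\end{equation}
All holdings are positive, so by \eqref{jump} each trade in round $r$ moves some
threshold by at least $\min_{i,j}\delta_{ij}^r>0$. In view of \eqref{steps}, no
round can go on forever.

At the close of round $r$ no price satisfies \eqref{available}. Thus, for all
agents $a,b$ and goods $j\neq0$,
\begin{equation}\label{closing}
   x_{aj}>0 \quad\Longrightarrow\quad
   p_{bj}(x_b)<p_{aj}(x_a)+\delta_{aj}^r+\delta_{bj}^r.
\end{equation}
Let $\bar x$ be a cluster point of these closing allocations. Passing to the
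limit in \eqref{closing}, with $a$ and $b$ in either order, shows that
$p_i(\bar x_i)$ is the same vector $\bar p$ for all $i$. By the lemma, any other
bundle at least as good as $\bar x_i$ costs more than $\bar x_i$ at the prices
$\bar p$. Hence $\bar p$ and $\bar x$ form an equilibrium.

Finally, any cluster point $\hat x$ of the whole sequence $(x^k)$ satisfies
\begin{equation}\label{sum}
   \sum\nolimits_{i=1}^m \bar p\cdot(\hat x_i-\bar x_i)=\bar p\cdot(s-s)=0.
\end{equation}
By \eqref{key}, the $i$th term is positive unless $\hat x_i=\bar x_i$. Therefore
$\hat x=\bar x$. This proves that $x^k\to\bar x$, and then
$p_i(x_i^k)\to\bar p$ by continuity. \eop

\section{Zero holdings and weaker assumptions}

The utility assumptions also admit functions such as
$\log z_0+\sum_{j\geq1}\log(1+z_j)$, for which only money is essential. A trade
may then end because the seller runs out, with hardly any change in thresholds.
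Such a trade merges two stocks into one, however, and that is enough to prevent
stagnation.

\begin{statement}{Theorem 2 {\rm (convergence with inessential goods)}}
Let the utility assumptions hold, with any sets $J_i$ that include money. Then
every round closes after finitely many trades, and the holdings converge to an
allocation $\bar x$. It forms an equilibrium with the prices
$\bar p_j=\max_i p_{ij}(\bar x_i)$, and the limiting thresholds satisfy
\begin{equation}\label{slack}
   p_{ij}(\bar x_i)\leq\bar p_j,
   \quad\mbox{with equality whenever } \bar x_{ij}>0.
\end{equation}
\end{statement}

\head{Proof}
Positivity of the holdings played no part in deriving \eqref{key} and
\eqref{steps}. Suppose a round goes on forever. By \eqref{jump} and
\eqref{steps}, from some step onward every trade transfers the seller's entire
stock of the good. Such a trade replaces two stocks $\alpha>0$ and $\beta\geq0$
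by $0$ and $\alpha+\beta$. From that step onward, then, the smallest positive
number among the $x_{ij}^k$ with $j\neq0$ never decreases. The quantities traded
are thus bounded away from 0, contrary to \eqref{steps}.

Let $\bar x$ again be a cluster point of the closing allocations. If
$\bar x_{aj}>0$, then \eqref{closing} eventually applies along the subsequence
converging to $\bar x$, and gives $p_{bj}(\bar x_b)\leq p_{aj}(\bar x_a)$ for
every $b$. This is \eqref{slack}. The vector $\bar p-p_i(\bar x_i)$ is therefore
nonnegative and orthogonal to $\bar x_i$, so
$$
   \bar p\cdot(z-\bar x_i)\;\geq\;p_i(\bar x_i)\cdot(z-\bar x_i)
   \quad\mbox{for all } z\in X_i.
$$
By the lemma, the left side is positive whenever $z\neq\bar x_i$ and
$u_i(z)\geq u_i(\bar x_i)$. This gives the equilibrium property. It also makes
the $i$th term of \eqref{sum} positive unless $\hat x_i=\bar x_i$, so
$x^k\to\bar x$ as before. \eop

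\head{Remark about stopping tests}
At an equilibrium with zero holdings the thresholds need not all agree, and a
numerical test should allow for the inequality in \eqref{slack}. This may
explain the run reported as a failure in \cite[Example 3]{DJR}. It ends on the
boundary, with equal thresholds for good 2 and with thresholds 17.4484 and
21.0987 for good 1. Those values satisfy \eqref{slack} if the first agent
finishes with none of good 1. The final holdings are not tabulated there, so we
offer this only as a likely explanation.

\head{Comments on the use of derivatives}
Both theorems remain true if $u_i$ is merely ${\cal C}^1$ and strictly
quasi-concave, still with positive gradients and closed upper level sets.
Outside the lemma, second derivatives were not used, and concavity served only
to make $\theta_i$ nondecreasing up to its maximizer, for which quasi-concavity
suffices. In the lemma, the midpoint $w=\frac12(y+z)$ has $u_i(w)>u_i(y)$, and so
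does $w-\varepsilon e_0\in X_i$ for small $\varepsilon>0$. Quasi-concavity then
gives $p_i(y)\cdot(w-\varepsilon e_0-y)\geq0$, that is,
$p_i(y)\cdot(z-y)\geq2\varepsilon$.

The second-order estimates of \cite{DJR} keep a value of their own. When all
goods are essential they bound the number of trades in a round, which goes
beyond the statement of the convergence theorem. The argument given here
provides no such bound.

\begin{thebibliography}{9}

\bibitem{Debreu} {\sc G.\ Debreu,}
{\sl Theory of Value.} Wiley, New York, 1959.

\bibitem{DJR} {\sc J.\ Deride, A.\ Jofr\'e, R.\ T.\ Rockafellar,}
Reaching an equilibrium of prices and holdings of goods through direct buying
and selling. arXiv:2305.17577 (2023).

\bibitem{Eckalbar} {\sc J.\ C.\ Eckalbar,}
Bilateral trade in a monetized pure exchange economy.
{\sl Economic Modelling\/} 3 (1986), 135--139.

\bibitem{Feldman} {\sc A.\ M.\ Feldman,}
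Bilateral trading processes, pairwise optimality, and Pareto optimality.
{\sl Review of Economic Studies\/} 40 (1973), 463--473.

\bibitem{Flaam} {\sc S.\ D.\ Fl{\aa}m,}
Bilateral exchange and competitive equilibrium.
{\sl Set-Valued and Variational Analysis\/} 24 (2016), 1--11.

\bibitem{GS} {\sc L.\ Grippo, M.\ Sciandrone,}
On the convergence of the block nonlinear Gauss--Seidel method under convex
constraints. {\sl Operations Research Letters\/} 26 (2000), 127--136.

\bibitem{Huang} {\sc M.\ Huang, R.\ Wang, Y.\ Wang,}
Equilibrium in closed constant-function market maker economies.
arXiv:2608.23915 (2026).

\bibitem{OR} {\sc J.\ M.\ Ortega, W.\ C.\ Rheinboldt,}
{\sl Iterative Solution of Nonlinear Equations in Several Variables.}
Academic Press, New York, 1970.

\bibitem{Uzawa} {\sc H.\ Uzawa,}
On the stability of Edgeworth's barter process.
{\sl International Economic Review\/} 3 (1962), 218--232.

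\end{thebibliography}
\end{document}
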